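# The Exchange Rate between Heterogeneous Auxiliary Labels and Main Task Labels for Polynomial Rules, Tight under the Noisy XOR Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Expert annotations that exist only during training are costly, so it is natural to ask how many main task labels they replace. We answer this for polynomial-time learners. Each auxiliary task has its own input space of dimension at most $N$, and the conditional mean of its label, called its score, is linear in that input. The input distribution and the main label are otherwise arbitrary. The goal is to come within a fixed $\varepsilon$ of the best polynomial rule of fixed degree $D\ge2$ in the scores.

We give an algorithm that, with $a\le N$ annotated examples, needs $O(N\min\{\sqrt N,N/a\}^{D-2}\log N)$ main labels. More generally, we give an explicit bound for every polynomial rule and every assignment of annotation budgets to tasks. Under the noisy XOR assumption, and for budgets that are powers of $N$, the exponent of this bound is optimal whenever it exceeds one. Thus the first $\sqrt N$ annotations bring no polynomial saving, while each further doubling divides the bound by $2^{D-2}$. This happens although the annotations may be too few to learn any auxiliary task.

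## 1 Introduction

A feature is called *nonoperational* if an expert supplies it for training objects but nobody supplies it once the classifier is in use (Caruana, 1997). Situ, Yuan and Zouridakis (2011) studied such features in melanoma screening. There a dermatologist marks anatomical patterns, and each pattern is recognized from its own descriptors. They treated the patterns as auxiliary tasks with heterogeneous input spaces and built the main classifier from the outputs of the auxiliary classifiers. In their experiments the annotations helped when all tasks were trained together, but not when training took two stages.

Their risk bound does not say how much the annotations help. Nor does it say how many to collect, or for which tasks. We determine these quantities, as powers of the dimension $N$, when the auxiliary scores are linear and are combined by a fixed polynomial rule. Such rules include every weighted vote of a fixed number of concepts on categorical inputs.

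With unlimited computation, $O(N)$ main labels suffice in this model without any annotation. The large effect of annotations is therefore computational. Give a task with $a$ annotations the *price* $\min\{\sqrt N,\max\{1,N/a\}\}$. We show that the number of main labels an efficient learner needs for a product of scores is

$$N\times(\text{the product of the prices of its factors, leaving out the two largest}),$$

up to a logarithmic factor from above and, under a standard hardness assumption, up to a factor $N^{o(1)}$ from below. A polynomial rule costs as much as its most expensive monomial.

The upper bound must cope with very weak annotations. From $a\ll N$ annotations one can estimate a score without bias, but the noise variance is about $N/a$ while the score is at most one. When the input spaces are dependent, a learner can fit this noise however many main labels it has. We remove the problem with a family of convex programs, one for each subset of the annotated factors. Each program either exposes a predictable part of the main label or produces a small correction that cancels one kind of overfitting.

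This paper contributes: (a) a learning algorithm based on these corrections (section 2.3); (b) its sample bound for arbitrary input distributions, main labels and annotation budgets (Theorem 1); (c) a matching conditional lower bound for every polynomial rule whose cost is polynomially larger than $N$ (Theorem 2); (d) consequences for weighted votes and for the allocation of expert effort (section 4).

## 2 The Proposed Learning Model

### 2.1 Symbols and Notations

Table 1 collects the main symbols. For $u,v\in\mathbb R^n$ we write $uv$ for the entrywise product and $\langle u,v\rangle=\frac1n\sum_iu_iv_i$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ on $\mathbb R^n$ are normalized in the same way. For vectors $u_l$ and an index set $I$ we put $u_I=\prod_{l\in I}u_l$, with $u_\emptyset=\mathbf 1$.

A symmetric compact convex set $\mathcal C\subset\mathbb R^n$ defines the seminorm $|u|_{\mathcal C}=\max_{\phi\in\mathcal C}\langle u,\phi\rangle$. The vector $\sigma$ has independent uniform signs. On feature vectors $|\cdot|$ is the Euclidean norm, and on matrices $\|\cdot\|$ is the spectral norm.

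**Table 1: Symbols and Notations**

| Symbols | Meanings |
|---|---|
| $x=(x^1,\dots,x^m)$ | Instance; $x^l$ is the input of task $l$ and has dimension at most $N$ |
| $y^l,\ y$ | Label of auxiliary task $l$ and main label, both in $\{-1,1\}$ |
| $s_l$ | Score of task $l$ |
| $a_l,\ \kappa_l$ | Annotation budget and price of task $l$ |
| $\mathcal S$ | Finite set of monomials in the scores |

### 2.2 Problem Statement and Task Relatedness

Examples $(x,y^1,\dots,y^m,y)$ are drawn i.i.d. from an unknown distribution. Every training example shows $x$ and $y$, and the first $a_l$ of them also show $y^l$. A test example shows only $x$. Our one distributional assumption is that there are unknown vectors $w_l$ with

$$\mathbb E[y^l\mid x^l]=s_l(x):=w_l^Tx^l\quad\text{almost surely},\qquad 1\le l\le m.\tag{1}$$

In particular $|s_l|\le1$. Assumption (1) holds automatically when $x^l$ is the one-hot encoding of a category. The inputs of different tasks may be dependent in any way, and may even coincide.

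A *rule* is a polynomial $G$ with $|G|\le1$ on $[-1,1]^m$. It defines the randomized classifier with mean $G(s(x))$, whose error is

$$\operatorname{err}(G)=\tfrac12\big(1-\mathbb E[y\,G(s(x))]\big).$$

Let $\operatorname{opt}(\mathcal S)$ be the least error of a rule whose monomials lie in $\mathcal S$. This number measures how related the main task is to the auxiliary tasks, and we assume nothing about it. The learner knows $\mathcal S$ and seeks a classifier of any form with error at most $\operatorname{opt}(\mathcal S)+\varepsilon$.

Without a time limit, $O(N)$ main labels and no annotations suffice for fixed $m,\mathcal S,\varepsilon$. Indeed, clipped linear scores have pseudo-dimension $O(N)$, and the rules form a compact finite-dimensional family of Lipschitz functions. Empirical risk minimization therefore applies.

Define the price of task $l$ by

$$\kappa_l=\min\{\sqrt N,\ \max\{1,N/a_l\}\},$$

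with $\kappa_l=\sqrt N$ if $a_l=0$. Given a monomial $\mu=s_{l_1}\cdots s_{l_d}$, in which factors may repeat, order the factors so that $\kappa_{l_1}\ge\dots\ge\kappa_{l_d}$. Put

$$\operatorname{cost}(\mu)=N\prod_{j=3}^d\kappa_{l_j},\qquad \operatorname{cost}(\mathcal S)=\max_{\mu\in\mathcal S}\operatorname{cost}(\mu).\tag{2}$$

The cost does not increase when factors are deleted.

### 2.3 Mathematical Programming

The basic step receives labels $\rho\in[-1,1]$ that correlate with a monomial $\mu$, and finds some bounded function that correlates with $\rho$. Boosting then turns this step into a learner (Appendix D).

Suppose $\mu$ has at least two factors. Call *free* the two factors of largest price, together with all other factors of price $\sqrt N$. Let $L$ index the remaining factors. Annotations are used only for $L$. The step works on a pool of $n$ instances $x_1,\dots,x_n$.

**Free factors.** Let there be $2q$ or $2q+1$ free factors. Let $\alpha_i$ be the tensor product of the inputs of $q$ of them at $x_i$, and $\beta_i$ that of $q$ others. Let $\zeta_i$ be the input of the leftover factor, or the scalar $1$ if there is none. Then $\alpha_i,\beta_i$ have dimension at most $M=N^q$, and $\zeta_i$ has dimension at most $M'\in\{1,N\}$. By (2),

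$$\operatorname{cost}(\mu)=M\sqrt{M'}\prod_{l\in L}\kappa_l.\tag{3}$$

Restrict each of the three families to its linear span. Let $\mathcal M$ be the set of vectors $\phi$ with $\phi_i=(\alpha_i\otimes\beta_i)^TP\zeta_i$, where $P$ and the symmetric matrices $X,Y_1,Y_2,Y_3$ satisfy, for all $i$ and all vectors $u,u',v,v'$,

$$\textbf{P1}\qquad
\begin{aligned}
&\begin{pmatrix}X&P\\P^T&Y_3\end{pmatrix}\succeq0,\qquad X(u\otimes v,u'\otimes v')=X(u\otimes v',u'\otimes v),\\
&X(\alpha_i\otimes v,\alpha_i\otimes v)\le v^TY_2v,\qquad X(u\otimes\beta_i,u\otimes\beta_i)\le u^TY_1u,\\
&\alpha_i^TY_1\alpha_i\le1,\qquad\beta_i^TY_2\beta_i\le1,\qquad\zeta_i^TY_3\zeta_i\le1 .
\end{aligned}$$

Here $X(p,p')=p^TXp'$. These are semidefinite constraints of polynomial size.

**Annotated factors.** Each $l\in L$ receives its own batch of $b$ annotated examples, and we fix a small constant $\eta>0$. Form $b$ blocks of $t=\lceil2N/(\eta b)\rceil$ *landmarks*. A block consists of the task-$l$ inputs of one annotated example and of $t-1$ further examples, in random order.

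Let $\Sigma$ be the average of $uu^T$ over all landmarks $u$. Call $x$ *regular* if $x^l\in\operatorname{range}\Sigma$ and $x^{lT}\Sigma^+x^l\le2N/\eta$. Put $K(x,u)=x^{lT}\Sigma^+u$ for regular $x$, and $K(x,u)=0$ otherwise. Define

$$\hat s_l(x)=\frac1b\sum_{j=1}^by^l_jK(x,u_j),\qquad g_l(x)=\frac2b\sum_{j=1}^b\tau_jK(x,u_j').$$

Here $u_j$ is the annotated landmark of block $j$, $u_j'$ is a uniformly random landmark of that block, and $\tau_j$ is a uniform sign. The vector $\hat s_l$ estimates the score. The vector $g_l$ imitates its noise and can be sampled without any label.

For $J\subseteq L$ define

$$|u|_J=\mathbb E_g\,|u\,g_J|_{\mathcal M},$$

with the $g_l$ independent given the blocks. This is the seminorm of the Minkowski average $\mathcal T_J=\mathbb E_g[g_J\mathcal M]$. Put $\mathcal C_J=\mathcal T_J\cap[-1,1]^n$.

**Corrections.** Let $v\in\mathbb R^n$ hold the labels $\rho_i$ on a random half of the pool and zeros elsewhere. For $I\subseteq L$, in order of increasing size, set

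$$v_I=v\,\hat s_I-\sum_{H\subsetneq I}c_H\,\hat s_{I\setminus H}$$

and solve

$$\textbf{P2}\qquad\Psi_I=\min_{c\in\mathbb R^n}\big\{\|c\|_1+|v_I-c|_{L\setminus I}\big\}=\max_{\phi\in\mathcal C_{L\setminus I}}\langle v_I,\phi\rangle .$$

The two values agree by the usual formula for the support function of an intersection. Let $c_I$ and $\phi_I$ be optimal solutions. We will show that some $\phi_I$ correlates with $\rho\,s_I$ on the unlabeled half. The step is then repeated with labels $\rho\phi_I$ and the shorter monomial $s_I$.

## 3 Formal Analysis

Throughout, $m$, $\mathcal S$ and $\varepsilon$ are fixed, and implied constants and polynomials may depend on them. Time is measured in $N$ and the bit length of the inputs.

**Theorem 1.** *Fix $m$, $\mathcal S$ and $\varepsilon>0$. There is a randomized polynomial-time learner with the following property. For all $N\ge2$, all budgets $a_1,\dots,a_m$ and every distribution satisfying (1), it uses*

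$$O(\operatorname{cost}(\mathcal S)\log N)$$

*examples and returns a polynomial-time classifier whose expected error is at most $\operatorname{opt}(\mathcal S)+\varepsilon$.*

*For tasks with $a_l\le\sqrt N$, assumption (1) may be dropped, and $s_l$ may be any linear function of $x^l$ that is almost surely bounded by one.*

The lower bound rests on a standard conjecture (Feige, 2002; Alekhnovich, 2003; see Bresler and Harbuzova, 2026, for a recent account). A *noisy $k$-XOR sample* on $V$ variables is a uniformly random $k$-subset of the variables together with a sign. In the planted case, the sign is the product over that subset of a hidden uniform $\xi\in\{-1,1\}^V$, multiplied by an independent noise sign of mean $\chi$. In the null case, the sign is uniform and independent of the subset.

**Noisy XOR assumption.** *There is $\chi\in(0,1)$ such that, for every even $k\ge6$ and every $\delta>0$, every randomized polynomial-time algorithm given $V^{k/2-\delta}$ independent samples distinguishes the two cases with advantage tending to zero.*

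**Theorem 2.** *Suppose the noisy XOR assumption holds. Let $G$ be a rule and $\mathcal S$ its set of monomials with nonzero coefficient. There is $\varepsilon>0$ with the following property. Let $a_l=\lfloor N^{\nu_l}\rfloor$ with fixed $\nu_l\in[0,1]$, and suppose $\operatorname{cost}(\mathcal S)=\Theta(N^e)$ with $e>1$. Then for no $\delta>0$ does a polynomial-time learner with $N^{e-\delta}$ examples attain expected error at most $\operatorname{err}(G)+\varepsilon$ for all large $N$ and all distributions satisfying (1).*

*This holds even if the learner knows $G$ and may return a classifier of any form that can be evaluated in polynomial time.*

Complete proofs are in the appendix. The main difficulty in Theorem 1 appears on expanding $\hat s_L$ into signal and noise. Each term has the true scores on some set $I\subseteq L$ and noise on the rest. The set $\mathcal M$ may correlate strongly with any of these terms. One could try to reweight the examples until these correlations vanish, but the weights would then depend on the annotation noise and could cancel the signal too.

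Program P2 avoids this because its corrections are additive. The correction $c_I$ depends only on the annotations for $I$, so it is independent of the noise that it has to cancel. Its effect on the signal is at most $\|c_I\|_1$, however it depends on those annotations. The identity (7) in Appendix C combines these two facts.

For Theorem 2 we split each input space into blocks. Their size is chosen so that the annotations reveal about the square root of the number of variables in a block, for the second most expensive task. We then show that noisy XOR remains hard after such a leak.

## 4 Applications

### 4.1 Matching a Vote over Expert Features

**Corollary 3.** *Fix $m\ge3$. Let each $x^l$ encode one of $N$ categories, let $y^l$ be an unknown function of $x^l$, and let $1\le a\le N$ examples be fully annotated.*

*(i) For fixed $\varepsilon>0$, $O(N\min\{\sqrt N,N/a\}^{m-2}\log N)$ main labels suffice, in polynomial time, to come within $\varepsilon$ of the best classifier that sees $y^1,\dots,y^m$, and only these, at test time.*

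*(ii) Let $m$ be odd and $a=\lfloor N^\nu\rfloor$ with $\nu<1$. Under the noisy XOR assumption, and for small enough $\varepsilon$, the exponent in (i) is optimal even for matching the majority vote of $y^1,\dots,y^m$.*

*Proof.* Here $s_l=y^l$, and every Boolean function of the $y^l$ is a multilinear rule. This gives (i). For odd $m$, the majority function has a nonzero coefficient on $s_1\cdots s_m$. For that monomial, the distribution in Appendix E has categorical inputs and deterministic auxiliary labels. This gives (ii). ∎

With three tasks, for example, the requirement stays at $N^{3/2}$ until $a=\sqrt N$ and then falls as $N^2/a$.

### 4.2 Allocating Annotations

Formula (2) has three consequences for the exponent, all exact under the assumptions of Theorem 2.

- A budget of $\sqrt N$ or less is no better than a budget of zero.
- For a single monomial, the two most expensive factors need no annotations.
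- For a general rule, an annotation budget matters only through the most expensive monomials.

The saving does not come from first learning the auxiliary tasks. Consider the distributions of Appendix E, with their random weights, and a task with $a_l=o(N)$. A new instance almost never shares a coordinate with an annotated one. Hence every classifier trained only on that task's annotations has expected error $1/2-o(1)$ on it. Such annotations become useful in combination with the main labels, in line with the advantage of joint training that Situ et al. (2011) observed.

Their model also adds a correction to each auxiliary classifier and gives the main task features of its own. If these additional linear scores are bounded by one, we may treat them as tasks with budget zero. The last sentence of Theorem 1 then applies to their best choice.

## 5 Related Work

Side information at training time has been studied as privileged information (Vapnik and Vashist, 2009), as concept supervision (Koh et al., 2020) and as chain-of-thought supervision (Altabaa et al., 2025; Hanneke et al., 2026). The sample bounds in those papers are statistical. Daniely et al. (2013) showed that efficient learning of halfspaces over sparse vectors can require polynomially more examples than inefficient learning. Their lower bound for improper learners is the model for ours.

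The closest algorithmic results concern tensors and constraint satisfaction. Richard and Montanari (2014) showed that side information helps in tensor PCA with Gaussian noise. Yu and Xi (2022) obtained tensor completion from nearly linearly many uniformly sampled entries given weak side information. Ghoshal et al. (2024) and Cohen-Addad et al. (2024) introduced constraint satisfaction with random advice.

For nearly satisfiable Max 3-Lin with advice of bias $\epsilon$, Ghoshal et al. need on the order of $\epsilon^{-6}$ constraints per variable. Advice of that strength corresponds to $N/a\approx\epsilon^{-2}$, and Theorem 1 needs $O((N/a)\log N)$ examples per variable without assuming near-satisfiability. They must output an assignment whereas we only predict, so neither result implies the other. We know of no earlier tight trade-off for polynomially weak annotations under arbitrary distributions and general feature vectors.

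Several of our tools are borrowed.

- The exponent $D/2$ without side information is familiar from tensor completion (Barak and Moitra, 2016; Foster and Risteski, 2019) and semirandom refutation (Abascal et al., 2021; Guruswami et al., 2022). Lemma 4 adapts their Cauchy–Schwarz method, with a reweighting in the spirit of Hsieh et al. (2023), to weighted feature vectors.
- Landmark sets come from Shivaswamy and Jebara (2010) and were also used by Situ et al. (2011).
- A single program of type P2 is a Hahn–Banach decomposition (Gowers, 2010). The recursion over subsets resembles the subtraction of counterterms in renormalization.
- The boosting loop follows Kalai and Kanade (2009) and Feldman (2010).
- Multiplying pairs of XOR samples to change their arity is the resolution step developed by Bresler and Harbuzova (2026).

## 6 Conclusions and Future Work

For linear auxiliary scores and fixed polynomial rules, formula (2) gives the number of main labels that efficient learning requires, up to $N^{o(1)}$ factors and under the noisy XOR assumption. We have not optimized the dependence on $\varepsilon$ or on the degree, and the algorithm is not meant to be practical. The lower bound is a worst case over dimensions at most $N$, so finer formulas may hold when the dimensions differ greatly. It also remains open what happens when the learner chooses which examples to annotate, or when the main label is promised to follow the rule exactly.

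## References

J. Abascal, V. Guruswami, and P. Kothari. Strongly refuting all semi-random Boolean CSPs. *SODA*, 2021.

M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

A. Altabaa, O. Montasser, and J. Lafferty. CoT information: improved sample complexity under chain-of-thought supervision. arXiv:2505.15927, 2025.

B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

G. Bresler and A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016, 2026.

R. Caruana. Multitask learning. *Machine Learning*, 28:41–75, 1997.

V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee, and D. Panigrahi. Max-Cut with $\epsilon$-accurate predictions. Preprint, 2024.

A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NIPS*, 2013.

U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.

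V. Feldman. Distribution-specific agnostic boosting. *ICS*, 2010.

D. Foster and A. Risteski. Sum-of-squares meets square loss: fast rates for agnostic tensor completion. *COLT*, 2019.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

S. Ghoshal, K. Makarychev, and Y. Makarychev. Constraint satisfaction problems with advice. arXiv:2403.02212, 2024.

W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bull. London Math. Soc.*, 42, 2010.

V. Guruswami, P. Kothari, and P. Manohar. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. *STOC*, 2022.

S. Hanneke, I. Mehalel, and S. Moran. Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.

J.-T. Hsieh, P. Kothari, and S. Mohanty. A simple and sharper proof of the hypergraph Moore bound. *SODA*, 2023.

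A. Kalai and V. Kanade. Potential-based agnostic boosting. *NIPS*, 2009.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12, 1960.

P. W. Koh et al. Concept bottleneck models. *ICML*, 2020.

E. Richard and A. Montanari. A statistical model for tensor PCA. *NIPS*, 2014.

P. Shivaswamy and T. Jebara. Maximum relative margin and data-dependent regularization. *JMLR*, 11, 2010.

N. Situ, X. Yuan, and G. Zouridakis. Assisting main task learning by heterogeneous auxiliary tasks with applications to skin cancer screening. *AISTATS*, 2011.

J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8, 2015.

V. Vapnik and A. Vashist. A new learning paradigm: learning using privileged information. *Neural Networks*, 22, 2009.

C. L. Yu and X. Xi. Tensor completion with nearly linear samples given weak side information. *Proc. ACM Meas. Anal. Comput. Syst.*, 6, 2022.

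## APPENDIX: SUPPLEMENTARY MATERIAL

We use three published facts.

**(F1)** (Kiefer and Wolfowitz, 1960.) If $u_1,\dots,u_n$ span $\mathbb R^k$, there is a probability vector $p$ such that $u_i^T(\sum_jp_ju_ju_j^T)^{-1}u_i\le k$ for all $i$.

**(F2)** (Tropp, 2015, Theorem 4.1.1.) For $d_1\times d_2$ matrices $A_i$, we have $\mathbb E\|\sum_i\sigma_iA_i\|\le\sqrt{2\mathsf v\ln(d_1+d_2)}$, where $\mathsf v=\max\{\|\sum_iA_iA_i^T\|,\|\sum_iA_i^TA_i\|\}$.

**(F3)** (Foucart and Rauhut, 2013, Theorem 8.11.) For vectors $z_{ij}$, a convex function $F$ and an independent copy $\sigma'$ of $\sigma$, we have $\mathbb EF(\sum_{i\ne j}\sigma_i\sigma_jz_{ij})\le\mathbb EF(4\sum_{i,j}\sigma_i\sigma_j'z_{ij})$.

### A The Set $\mathcal M$

**Lemma 4.** *The set $\mathcal M$ is a symmetric compact convex subset of $[-1,1]^n$. It contains $(A^T\alpha_i\cdot B^T\beta_i\cdot C^T\zeta_i)_i$ whenever the three factors are bounded by one for every $i$. For every $g\in\mathbb R^n$,*

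$$\mathbb E_\sigma|\sigma g|_{\mathcal M}\le14\,\|g\|_2\sqrt{M\sqrt{M'}\ln(2M^2)/n}.$$

*Proof.* If one of the three spans is zero, then $\mathcal M=\{0\}$, so assume otherwise. Convexity is clear, and replacing $P$ by $-P$ gives symmetry. The constraints give $X(\alpha_i\otimes\beta_i,\alpha_i\otimes\beta_i)\le1$, so $|\phi_i|\le1$ by the block constraint. For the membership claim take $X=(A\otimes B)(A\otimes B)^T$, $P=(A\otimes B)C^T$, $Y_1=AA^T$, $Y_2=BB^T$ and $Y_3=CC^T$.

*Coordinates.* Normalize $\|g\|_2=1$. The set $\mathcal M$ is unchanged by invertible linear changes of coordinates in the three spaces. Take $p$ from (F1) for the $\alpha_i$, and choose coordinates in which $\sum_i(p_i+g_i^2/n)\alpha_i\alpha_i^T=I$. Do the same for the $\beta_i$ and the $\zeta_i$. Then

$$|\alpha_i|^2,|\beta_i|^2\le M,\qquad|\zeta_i|^2\le M',\qquad\tfrac1n\textstyle\sum_ig_i^2\alpha_i\alpha_i^T\preceq I,$$

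and the last inequality also holds for $\beta$ and $\zeta$. The weights $p_i+g_i^2/n$ sum to two. Averaging the constraints of P1 with these weights gives

$$\operatorname{tr}Y_1,\operatorname{tr}Y_2,\operatorname{tr}Y_3\le2,\qquad\operatorname{tr}X\le2\operatorname{tr}Y_2\le4 .$$

The $Y_k$ are positive semidefinite, so this also proves compactness.

*Squaring.* Let $W=\frac1n\sum_i\sigma_ig_i(\alpha_i\otimes\beta_i)\zeta_i^T$. The block constraint and Cauchy–Schwarz give

$$\langle\sigma g,\phi\rangle^2=\operatorname{tr}(P^TW)^2\le\operatorname{tr}Y_3\cdot\operatorname{tr}(W^TXW)\le\frac2{n^2}\sum_{i,j}\sigma_i\sigma_jg_ig_j\,\zeta_i^T\zeta_j\,X(\alpha_i\otimes\beta_i,\alpha_j\otimes\beta_j).$$

The terms with $i=j$ contribute at most $2M'/n$. To the other terms apply (F3), and then exchange $\beta_i$ and $\beta_j$ using the symmetry constraint in P1. This yields

$$\mathbb E|\sigma g|_{\mathcal M}^2\le\frac{2M'}n+8\,\mathbb E\sup_X\operatorname{tr}(XZ),\tag{4}$$

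where

$$Z=\frac1n\sum_i\sigma_ig_iZ_i,\qquad Z_i=\frac1n\sum_j\sigma_j'g_j\,\zeta_i^T\zeta_j\,(\alpha_i\otimes\beta_j)(\alpha_j\otimes\beta_i)^T .$$

*Reweighting.* Fix $\sigma'$ and put

$$T(\zeta)=\frac1n\sum_j\sigma_j'g_j(\zeta_j^T\zeta)\,\alpha_j\beta_j^T,$$

$$F_1=\frac1n\sum_j\sigma_j'g_j(\beta_j\otimes\zeta_j)\alpha_j^T,\qquad F_2=\frac1n\sum_j\sigma_j'g_j(\alpha_j\otimes\zeta_j)\beta_j^T .$$

Direct multiplication gives

$$Z_iZ_i^T=|\beta_i|^2\,\alpha_i\alpha_i^T\otimes T(\zeta_i)^TT(\zeta_i),\qquad Z_i^TZ_i=|\alpha_i|^2\,T(\zeta_i)T(\zeta_i)^T\otimes\beta_i\beta_i^T .$$

By P1, $\operatorname{tr}(XZ_iZ_i^T)\le M\operatorname{tr}(Y_2T(\zeta_i)^TT(\zeta_i))$. The last trace is a nonnegative quadratic form in $\zeta_i$, and the trace of that form is $\operatorname{tr}(Y_2F_2^TF_2)$. Since $\frac1n\sum_ig_i^2\zeta_i\zeta_i^T\preceq I$,

$$\frac1n\sum_ig_i^2\operatorname{tr}(XZ_iZ_i^T)\le2M\|F_2\|^2 .$$

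The same bound holds with $Z_i^TZ_i$ and $F_1$.

Let $\lambda=M\max\{\|F_1\|,\|F_2\|\}^2$. If $\lambda=0$ then $Z=0$. Otherwise put

$$H_1=\lambda I+\frac1n\sum_ig_i^2Z_iZ_i^T,\qquad H_2=\lambda I+\frac1n\sum_ig_i^2Z_i^TZ_i .$$

Every feasible $X$ has $\operatorname{tr}(XH_1),\operatorname{tr}(XH_2)\le6\lambda$. Since $X\succeq0$, it follows that

$$\operatorname{tr}(XZ)\le6\lambda\,\|H_1^{-1/2}ZH_2^{-1/2}\| .$$

As a series in $\sigma$, the last matrix has variance parameter at most $1/(n\lambda)$, because $H_1^{-1},H_2^{-1}\preceq I/\lambda$. So (F2) gives

$$\mathbb E_\sigma\sup_X\operatorname{tr}(XZ)\le6\sqrt{2M\ln(2M^2)/n}\;\max\{\|F_1\|,\|F_2\|\}.$$

As series in $\sigma'$, both $F_1$ and $F_2$ have variance parameter at most $MM'/n$. Here we use $\zeta_j\zeta_j^T\preceq M'I$. By (F2), the expected maximum is at most $2\sqrt{2MM'\ln(2M^2)/n}$. Therefore

$$\mathbb E\sup_X\operatorname{tr}(XZ)\le24M\sqrt{M'}\ln(2M^2)/n .$$

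Substituting in (4), and using $M'\le M$, proves the lemma. ∎

### B The Landmark Estimates

Let $\bar s_l(x)=s_l(x)$ for regular $x$, and $\bar s_l(x)=0$ otherwise.

**Lemma 5.** *A fresh instance is regular with probability at least $1-\eta$. Conditionally on the blocks and the pool, $\mathbb E\hat s_l=\bar s_l$ and $\mathbb Eg_l(x_i)^2\le8N/(\eta b)$. Moreover, every seminorm on $\mathbb R^n$ satisfies*

$$\mathbb E|\bar s_l-\hat s_l|\le\mathbb E|g_l|.\tag{5}$$

*Proof.* The leverage score of $x^l$ among the $bt$ landmarks and $x^l$ is $h=x^{lT}(bt\Sigma+x^lx^{lT})^+x^l$. The $bt+1$ leverage scores are exchangeable and sum to at most $N$. By Markov's inequality, $h\le N/(\eta bt)\le1/2$ with probability at least $1-\eta$. In that case $x^l\in\operatorname{range}\Sigma$, and

$$x^{lT}\Sigma^+x^l=bt\,h/(1-h)\le2N/\eta .$$

Given the blocks, the pairs $(u_j,y_j^l)$ are independent. Each $u_j$ is uniform in its block, and by (1) the label $y_j^l$ has conditional mean $w_l^Tu_j$. Hence, for regular $x$,

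$$\mathbb E\hat s_l(x)=x^{lT}\Sigma^+\Sigma w_l=s_l(x),\qquad\mathbb Eg_l(x)^2=\frac4b\,x^{lT}\Sigma^+x^l\le\frac{8N}{\eta b}.$$

For other $x$, both $\hat s_l(x)$ and $g_l(x)$ vanish. Finally, (5) is the symmetrization inequality for the independent summands of $\hat s_l$. It takes this form because the products $\tau_jy_j^l$ are uniform signs independent of the $u_j$. ∎

### C The Corrections

In this section we condition on the pool, on $v$ and on all blocks. The vectors $\hat s_l$, $l\in L$, are then independent.

**Lemma 6.** *For every $I\subseteq L$ and every $f\in\mathcal M$,*

$$\mathbb E\Psi_I\le\mathbb E\langle v\bar s_I,\phi_I\rangle+\sum_{H\subsetneq I}\mathbb E\Psi_H,\qquad\langle v\bar s_L,f\rangle\le\sum_{H\subseteq L}\mathbb E\Psi_H.\tag{6}$$

*Proof.* Put $e_l=\bar s_l-\hat s_l$ and

$$r_H=v_H-c_H=v\hat s_H-\sum_{H'\subseteq H}c_{H'}\hat s_{H\setminus H'} .$$

For $H'\subseteq I$, expanding $\prod_{l\in I\setminus H'}(\hat s_l+e_l)$ gives

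$$\sum_{H:\,H'\subseteq H\subseteq I}\hat s_{H\setminus H'}\,e_{I\setminus H}=\bar s_{I\setminus H'} .$$

Multiply $r_H$ by $e_{I\setminus H}$ and sum over $H\subseteq I$. We obtain

$$v\,\bar s_I=\sum_{H\subseteq I}\big(c_H\,\bar s_{I\setminus H}+r_H\,e_{I\setminus H}\big).\tag{7}$$

Let $\phi\in\mathcal C_{L\setminus I}$ be arbitrary, possibly depending on all the annotations. Since $\phi$ and the $\bar s_l$ are bounded by one,

$$|\langle c_H\bar s_{I\setminus H}+r_He_{I\setminus H},\phi\rangle|\le\|c_H\|_1+|r_He_{I\setminus H}|_{L\setminus I}.\tag{8}$$

The vector $r_H$ depends only on the $\hat s_l$ with $l\in H$. It is therefore independent of the $e_l$ with $l\in I\setminus H$. Applying (5) to these factors one at a time gives

$$\mathbb E|r_He_{I\setminus H}|_{L\setminus I}\le\mathbb E|r_H\,g_{I\setminus H}\,g_{L\setminus I}|_{\mathcal M}=\mathbb E|r_H|_{L\setminus H}.$$

So the right side of (8) has expectation at most $\mathbb E[\|c_H\|_1+|r_H|_{L\setminus H}]=\mathbb E\Psi_H$.

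Pair (7) with $\phi_I$. The term $H=I$ equals $\langle v_I,\phi_I\rangle=\Psi_I$, and the other terms have just been bounded. This is the first inequality. For the second, pair (7) for $I=L$ with $f\in\mathcal M=\mathcal C_\emptyset$. ∎

### D Proof of Theorem 1

We may assume $a_l\le N$, by ignoring surplus annotations. We may also assume that $N$ exceeds a large constant, since smaller $N$ can be padded and handled without annotations. A *batch* for a task of price $\kappa_l<\sqrt N$ consists of $b=\Theta(N/\kappa_l)$ annotated examples. The constant in $\Theta$ is fixed below and does not affect the number of batches.

**Lemma 7.** *For all $d\ge0$ and $\gamma\in(0,1)$ there is $\gamma'>0$ with the following property. For each monomial $\mu$ of degree at most $d$ and each fixed $\delta>0$, there is a polynomial-time procedure that uses $O(\operatorname{cost}(\mu)\log N)$ examples $(x,\rho)$ with $|\rho|\le1$, and $O(1)$ batches. It outputs $O(1)$ polynomial-time functions with values in $[-1,1]$. If $\mathbb E[\rho\mu]\ge\gamma$, then with probability at least $1-\delta$ one of these functions $h$ satisfies $\mathbb E[\rho h]\ge\gamma'$.*

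*Proof.* We use induction on $d$. For the constant monomial, output the constant $1$. A monomial of degree one is padded with a constant free factor, so that $L=\emptyset$. In every remaining case the construction of section 2.3 applies, and $|L|<d$.

Put $\theta=2^{-d^2}\gamma/4$ and $\eta=\theta/(4d)$. Draw a pool of $n$ examples and signs $\sigma$, and set

$$v=\rho(1+\sigma)/2,\qquad v'=\rho(1-\sigma)/2 .$$

Expectations are now over all the randomness.

*Some program finds a correlation.* The product $f$ of the free scores lies in $\mathcal M$ by Lemma 4. By Lemma 5,

$$\mathbb E\langle v\bar s_L,f\rangle\ge(\gamma-d\eta)/2\ge3\gamma/8 .$$

The inequalities (6) remain true after taking full expectations. Let $k=|L|$ and $\Delta=\max_I\mathbb E\langle v\bar s_I,\phi_I\rangle$. The choice $I=\emptyset$ shows that $\Delta\ge0$. The first inequality in (6) gives $\mathbb E\Psi_I\le2^{k|I|}\Delta$, by induction on $|I|$. The second then gives $3\gamma/8\le2^{k(k+1)}\Delta$. Since $k(k+1)\le d^2$, some fixed $I$ satisfies

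$$\mathbb E\langle v\bar s_I,\phi_I\rangle\ge\theta.\tag{9}$$

*The correlation generalizes.* By Lemma 5 and independence, $\mathbb E\|g_J\|_2^2=O(\prod_{l\in J}\kappa_l)$. Lemma 4 and (3) give, for every $J\subseteq L$,

$$\mathbb E_\sigma|\sigma|_{\mathcal C_J}\le\mathbb E_g\mathbb E_\sigma|\sigma g_J|_{\mathcal M}=O\Big(\sqrt{\operatorname{cost}(\mu)\log N/n}\Big).$$

Choose $n=O(\operatorname{cost}(\mu)\log N)$ so that this is at most $\theta/4$.

We have $v-v'=\sigma\rho$, and neither $\mathcal C_{L\setminus I}$ nor $\rho\bar s_I$ depends on $\sigma$. The contraction inequality gives $\mathbb E\langle(v-v')\bar s_I,\phi_I\rangle\le\theta/4$. Replacing $\bar s_I$ by $s_I$ changes the expected correlation by at most $d\eta=\theta/4$. Hence (9) implies

$$\mathbb E\langle v's_I,\phi_I\rangle\ge\theta/2 .$$

*From the pool to a function.* Draw a uniform position $i$. Draw all data and signs as before, except that $\sigma_i=-1$ and the $i$-th example is left blank. Define $h_I(x)$ by inserting $x$ at position $i$ and returning the $i$-th entry of $\phi_I$. This does not require the label at position $i$. By construction,

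$$\mathbb E[\rho\,s_I\,h_I]=2\,\mathbb E\langle v's_I,\phi_I\rangle\ge\theta .$$

Correlations are at most one. So with probability at least $\theta/2$ over the stored data, the function $h_I$ has correlation at least $\theta/2$ with $\rho s_I$. After $O(1)$ independent repetitions, some repetition has this property with probability at least $1-\delta/2$.

*Recursion.* For each repetition and each $I\subseteq L$, call the procedure on fresh data with the monomial $s_I$, labels $\rho h_I(x)$, threshold $\theta/2$ and confidence $\delta/2$. This monomial has degree less than $d$ and cost at most $\operatorname{cost}(\mu)$. Output the product of $h_I$ with each function returned. The induction hypothesis gives the claim. Each repetition also uses $O(N)$ landmarks.

*Running time.* So far $|\cdot|_J$ has been an exact expectation. Replace it, and $\mathcal T_J$, by the average over $R$ independent draws of $g_J$, stored with $h_I$.

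The entries of $\hat s_l$ and $g_l$ are $O(N)$, and $\|c_I\|_1\le\|v_I\|_1$. So all vectors above have entries $N^{O(1)}$. Apply Hoeffding's inequality and a union bound over a grid of $\exp(O(n\log N))$ points. For a suitable $R=N^{O(1)}$, the exact and sampled seminorms then differ by at most $1/N$ on all such vectors, except with probability $e^{-N}$.

After whitening the three families of vectors, P2 is a convex program of polynomial size, with polynomial bounds on its variables. It can be solved to accuracy $1/N$ in polynomial time. These changes add $o(1)$ to (6) and to the bound on $\mathbb E|\sigma|_{\mathcal C_J}$. The slack in (9) and in the choice of $n$ absorbs them. ∎

*Proof of Theorem 1.* Let $\Lambda$ bound the sum of the absolute coefficients of every rule supported on $\mathcal S$. It is finite because all norms on a finite-dimensional space are equivalent. Put $\gamma=\varepsilon/(2+2\Lambda)$, assuming $\varepsilon<1$, and take $\gamma'\le\gamma$ from Lemma 7.

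Start with $p=0$ and repeat the following round on fresh data.

1. Put $\rho=(y-p(x))/2$. Run Lemma 7 with labels $\rho$ and $-\rho$ for every $\mu\in\mathcal S$.
2. Take as candidates the returned functions, the function $\operatorname{sign}p$, and their negatives. Estimate $\mathbb E[\rho h]$ for each candidate $h$ to within $\gamma'/4$.
3. If some estimate is at least $3\gamma'/4$, replace $p$ by $p+\gamma'h$ clipped to $[-1,1]$. Otherwise stop and output $\operatorname{sign}p$.

Suppose all calls and estimates succeed. An update has $\mathbb E[\rho h]\ge\gamma'/2$, so it lowers $\mathbb E(y-p)^2$ by at least $4\gamma'\cdot\gamma'/2-\gamma'^2=\gamma'^2$. There are thus at most $1/\gamma'^2$ updates. We impose this limit on the loop, and choose the confidence parameters so that the total failure probability is at most $\varepsilon/2$.

At termination, $|\mathbb E[\rho\mu]|\le\gamma$ for every $\mu\in\mathcal S$, and $|\mathbb E[\rho\operatorname{sign}p]|\le\gamma$. For every rule $G$ supported on $\mathcal S$,

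$$\mathbb E[y\operatorname{sign}p]\ge\mathbb E|p|-2\gamma\ge\mathbb E[pG]-2\gamma\ge\mathbb E[yG]-2\gamma-2\Lambda\gamma=\mathbb E[yG]-\varepsilon .$$

The excess error is at most $\varepsilon/2$ on success, and hence at most $\varepsilon$ in expectation.

The whole algorithm uses at most $C$ batches per task, for some constant $C$. Take batches of size $\lfloor a_l/(mC)\rfloor$ and assign them in order of increasing budget. They can then all be chosen disjoint. The remaining data come from examples after the first $N$.

Finally, tasks of price $\sqrt N$ occur only as free factors. For these we used nothing but linearity and boundedness of the score. ∎

### E Proof of Theorem 2

**Parameters.** Among the monomials of $G$ with cost $\Theta(N^e)$, choose one of largest degree, say $\mu=\prod_ls_l^{d_l}$. Cost is monotone under divisibility, so $\mu$ divides no other monomial of $G$. Its degree $D$ is at least three because $e>1$.

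Number its factors by *positions* $t=1,\dots,D$, in order of nondecreasing budget. Let $l(t)$ be the task at position $t$, and put

$$b_t=\big\lceil\max\{a_{l(t)},a_{l(2)},\sqrt N\}\big\rceil,\qquad\lambda_t=N/b_t .$$

Then $\lambda_1=\lambda_2\ge\dots\ge\lambda_D\ge1$ and $N^e=\Theta(N\prod_{t\ge3}\lambda_t)$.

Suppose a learner as in the theorem exists. By decreasing $\delta$, we may assume that $\delta<1/2$, that $\lambda_3\ge N^\delta$, and that the learner receives $n=\lfloor N^{e-\delta}\rfloor\ge N$ examples. Put

$$B=\lfloor\lambda_2/D\rfloor,\qquad Q=\lfloor N/(DB^2)\rfloor .$$

Then $B\le\sqrt N$, $N=B^{O(1)}$ and $Q=\Theta(N/B^2)$.

**The distribution.** Index coordinates by $[Q]\times[D]\times[B]^2$, a set of size at most $N$. Let $w$ be a uniformly random sign vector on this set.

An instance is drawn by choosing a *block* $q\in[Q]$ and $u_1,\dots,u_D\in[B]^2$, all uniformly and independently. The input $x^l$ is the average of the basis vectors with indices $(q,t,u_t)$ over the positions $t$ with $l(t)=l$. It is zero if $d_l=0$. Given the instance, the label $y^l$ is an independent sign with mean $w^Tx^l$, so (1) holds.

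Let $G_\mu$ be the coefficient of $\mu$ in $G$. The main label is

$$y=\operatorname{sign}(G_\mu)\cdot\omega\cdot\prod_{t=1}^Dw(q,t,u_t),$$

where $\omega$ is an independent sign of mean $\chi^2$.

Averaged over $w$, the $D$ signs in this product are independent and uniform. A monomial in the scores correlates with their product only if it is divisible by $\mu$. Hence

$$\mathbb E[yG(s)]=\chi^2|G_\mu|\prod_{l:\,d_l>0}\frac{d_l!}{d_l^{d_l}}=:c_\mu>0 .$$

Let $\varepsilon$ be one quarter of the least value of this expression over the monomials of $G$. The learner then predicts the label of a test example with probability at least $1/2+c_\mu/4$. We use it to distinguish noisy $2D$-XOR on $V=2DB$ variables.

**Samples of lower arity.** Split the variables into $2D$ parts of size $B$, and write $\xi_{t,i}$ for variable $i$ of part $t$. Keep the samples that have exactly one variable in each part. They form a constant fraction of all samples.

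For each nonempty $J\subseteq[D]$, set aside $n_0=\lceil B^{D-\delta/4}\rceil$ kept samples. Call the variables of a sample outside the parts in $J$ its *key*. For each key that occurs at least twice, multiply the signs of its first two samples. Record the product together with the pairs $u_t=(i_t,i_t')\in[B]^2$, $t\in J$, formed by their remaining variables. These records make up *list $J$*.

Given the keys, the records are independent and their pairs are uniform. In the planted case, the recorded sign is $\prod_{t\in J}\xi_{t,i_t}\xi_{t,i_t'}$ times an independent sign of mean $\chi^2$. In the null case it is uniform.

There are $B^{2D-|J|}\ge n_0$ possible keys. The expected length of list $J$ is therefore

$$\Theta(n_0^2/B^{2D-|J|})=\Theta(B^{|J|-\delta/2}),$$

which tends to infinity. The occupancy indicators are negatively associated, so the variance is at most the mean. With probability $1-o(1)$, list $J$ thus has length

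$$\Omega(B^{|J|}N^{-\delta/4}).\tag{10}$$

In total we use $O(B^{D-\delta/4})\le V^{D-\delta/8}$ XOR samples.

**Simulation.** Treat the test example as example $n+1$. Draw the blocks of all examples, and let $q_0$ be the block of the test example.

Call position $t$ of example $j$ *closed* if $j\le b_t$, and *open* otherwise. Draw $u_t$ for all closed positions. Let $R_t\subseteq[B]^2$ be the set of values drawn at closed positions $t$ of examples in block $q_0$. If $\nu_{l(t)}=1$, put $R_t=[B]^2$ instead.

The number of closed positions $t$ in block $q_0$ is binomial, with mean $b_t/Q=\Theta(B^2/\lambda_t)$ tending to infinity. So with probability $1-o(1)$,

$$|R_t|=O(B^2/\lambda_t)\quad\text{for all }t.\tag{11}$$

In particular, each $R_t$ is either all of $[B]^2$ or a vanishing fraction of it, and the latter holds for $t=1$.

Draw a uniform sign vector $\pi$ on all coordinates, and define $w$ implicitly by

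$$w(q,t,u)=\begin{cases}\pi(q,t,u)\,\xi_{t,i}\,\xi_{t,i'}&\text{if }q=q_0\text{ and }u=(i,i')\notin R_t,\\ \pi(q,t,u)&\text{otherwise.}\end{cases}$$

Because of $\pi$, the vector $w$ is uniform and independent of all instances. Every annotation involves only closed positions, where $w$ is known, so all annotations can be generated. Examples outside block $q_0$ can also be generated directly.

Now take an example in block $q_0$. For each open position $t$, decide with probability $|R_t|/B^2$ that $u_t\in R_t$, and in that case draw $u_t$ uniformly from $R_t$. Let $J$ be the set of remaining open positions.

- If $J=\emptyset$, generate the label directly.
- Otherwise, take the next unused record of list $J$ that has $u_t\notin R_t$ for all $t\in J$. Use its pairs as the missing coordinates. Set $y$ equal to its sign times $\operatorname{sign}(G_\mu)\prod_t\pi(q_0,t,u_t)$.

With an unlimited supply of records, this produces exactly the distribution above in the planted case.

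**The lists suffice.** Since $b_1=b_2\le\dots\le b_D$, the set of open positions of an example is either empty or $\{1,\dots,k\}$ for some $k\ge2$. The number of training examples with open set $\{1,\dots,k\}$ is

$$O\Big(N^{1-\delta}\prod_{t=3}^k\lambda_t\Big).$$

To see this, consider three cases. For $k=D$ it follows from the choice of $n$. For $k=2$ the number is at most $b_3=N/\lambda_3\le N^{1-\delta}$. For $2<k<D$ it is at most $N\le N^{1-\delta}\lambda_3$.

Each of these examples lies in block $q_0$ with probability $1/Q=O(\lambda_1\lambda_2/N)$. On the event (11), it requests list $J\subseteq\{1,\dots,k\}$ with conditional probability $O(\prod_{t\le k,\,t\notin J}\lambda_t^{-1})$. The expected number of training requests to list $J$ on that event is therefore

$$O\Big(N^{-\delta}\prod_{t\in J}\lambda_t\Big)=O(B^{|J|}N^{-\delta}).$$

By Markov's inequality, and counting the test example, there are at most $1+B^{|J|}N^{-\delta/2}$ requests with probability $1-o(1)$. For every list that can be requested, (11) shows that a $1-o(1)$ fraction of its records is acceptable. Comparison with (10) shows that, with probability $1-o(1)$, no list runs out.

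**The distinguisher.** Run the learner on the simulated training data, with its polynomial time bound enforced. Answer "planted" if it predicts the label of the test example, and answer at random if the simulation or the learner fails to finish.

In the planted case the answer is "planted" with probability at least $1/2+c_\mu/4-o(1)$. In the null case, the test example has $1\in J$ with probability $1-o(1)$. Its label then contains a uniform sign that is used nowhere else, so the answer is "planted" with probability $1/2+o(1)$.

The procedure runs in time polynomial in $V$ and has constant advantage for infinitely many $V$. This contradicts the noisy XOR assumption for $k=2D$. ∎
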